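# Explicit Graduated Optimization on Scale-Invariant Losses: A Threshold for Exponential Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit graduated optimization evaluates gradients at randomly perturbed parameters and lowers the noise over time. Sato and Iiduka found that it does not help in training ResNet18, left the reason open, and suspected the number of parameters. This paper identifies an obstruction created by normalization: if the loss ignores the scale of a weight vector, the optimizer can suppress the noise by enlarging that vector. The Gaussian smoothing of such a loss has no strict local minimizer, so the loss cannot be $\sigma$-nice.

We then study the method, without weight decay or momentum, on fully scale-invariant losses that satisfy a spherical, one-point-convex version of niceness. Let $\kappa$ be the condition number, $d$ the number of parameters, and $s$ the initial noise relative to the weight norm, assumed to be below an absolute constant. If $\kappa s^2$ is small, constant noise and a constant learning rate reach the global minimizer. If $\kappa s^2$ and $d$ are large, there is a nice loss on which every nonincreasing noise schedule with stable learning rates fails for $e^{d/2}$ steps. With arbitrary noise schedules and a bounded stable learning rate, the worst-case cost is $e^{\Theta(\kappa s^2)}$ up to polynomial factors, provided that $d\ge\kappa s^2$. Rescaling the weights after each step removes the exponential factor.

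## Introduction

The loss of a deep neural network (DNN) is nonconvex, and a gradient method can stop far from a global minimizer. Graduated optimization (Blake and Zisserman 1987) tries to prevent this. It begins with a heavily smoothed loss and follows a minimizer while the smoothing is withdrawn.

Hazan, Levy, and Shalev-Shwartz (2016) proved global convergence for $\sigma$-nice functions, whose smoothed versions are strongly convex around slowly moving minimizers. Kleinberg, Li, and Yuan (2018) and Vardhan and Stich (2022) worked with weaker forms of convexity. Iwakiri et al. (2022) updated the noise level together with the parameters. Sato and Iiduka (2023, 2025) distinguished *explicit* graduated optimization, which injects noise, from *implicit* graduated optimization, which uses the noise of stochastic gradient descent (SGD). For noise added to the iterate, Ozgul et al. (2026) recently proved that decay can give an exponential speedup on rotated separable functions.

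The explicit method helped the small network of Hazan et al., but Sato and Iiduka (2025) saw no gain on ResNet18. They suggested that the number of parameters is responsible and noted that no theory explains the failure.

The two networks also differ in that ResNet18 is normalized. Normalization makes the loss invariant to the scale of certain weight vectors. It is known that SGD slowly enlarges such vectors and so lowers its own effective learning rate (Salimans and Kingma 2016; Arora, Li, and Lyu 2019). It is also known that rescaling changes the sensitivity to a perturbation of fixed size (Dinh et al. 2017). Orvieto et al. (2023) found a separate difficulty, namely that the variance caused by injected noise grows with the width. To our knowledge, no earlier work determines what scale invariance does to the global convergence of graduated optimization. This paper takes up that question.

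### Contributions

**1. Normalized losses are not $\sigma$-nice.** If one block of parameters is scale invariant, the Gaussian-smoothed loss has no strict local minimizer (Theorem 1). Only a mild growth condition is needed.

**2. A logarithmic budget for noise.** For any such block with bounded gradients, moderate noise, and stable steps, the effective time during which the noise can keep raising the loss is logarithmic in the number of iterations (Theorem 2).

**3. Exponential lower bounds.** On a spherically nice loss with large $\kappa s^2$ and $d$, the full-batch method with stable steps fails for $e^{d/2}$ iterations under every nonincreasing noise schedule. With a bounded learning rate, even adaptive and increasing schedules need $e^{\Omega(\min\{\kappa s^2,d\})}$ iterations (Theorem 3).

**4. Matching upper bounds.** Every spherically nice loss can be minimized at a cost of $e^{O(\kappa s^2)}$ times a polynomial, and rescaling removes the exponential factor (Theorem 4). If $\kappa s^2\le1/150$, no schedule is needed (Theorem 5). This locates the threshold up to an absolute constant.

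**5. The role of the number of parameters.** We construct one family of losses on which injected noise succeeds for small $d$ and takes time exponential in $d$ for large $d$. Minibatch noise alone succeeds on this family at a rate independent of $d$ (Theorem 6 and Corollary 1).

## Preliminaries

**Notation.** The loss is $f=\frac1n\sum_{i=1}^n f_i$, where $f_i$ belongs to a sample or a minibatch. The full-batch case is $n=1$. The unit sphere of $\mathbb R^d$ is $\mathbb S$, and $P_\theta=I-\theta\theta^\top$. The vector $u$ is uniform on the unit ball. We write $\mathbb E_t$ for expectation given everything before step $t$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A function is *scale invariant* if $f(\lambda x)=f(x)$ for all $\lambda>0$. This holds for the weights that feed a normalization layer when the stabilizing constant of the layer is zero.

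**Definition 1 (Smoothed function and price).** Let $\hat f_\delta(x)=\mathbb E f(x+\delta u)$. For $\delta<\|x\|$, the *price* of the noise is
$$\pi(x,\delta)=\delta\,\partial_\delta\hat f_\delta(x).$$

For smooth $f$ and small $\delta$, the price is about twice the increase in loss caused by the noise. If $f$ is scale invariant, then $\hat f_\delta(x)=\hat f_a(\theta)$, where $\theta=x/\|x\|$ and $a=\delta/\|x\|$ is the *relative noise*.

### Assumptions and Lemmas

**Assumption 1.** Each $f_i$ is scale invariant and continuously differentiable away from $0$. There is a global minimizer $\theta^\star\in\mathbb S$ of $f$ such that $\|\nabla f_i(\theta)\|\le L\|\theta-\theta^\star\|$ for all $i$ and all $\theta\in\mathbb S$.

The gradient bound holds for a full batch if $\nabla f$ is $L$-Lipschitz on $\mathbb S$. It holds for similarly smooth minibatch losses if $\theta^\star$ is stationary for each of them, as in interpolation.

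**Definition 2 (Spherically nice).** Let $0<\sigma\le L$, $0<s\le1/20$, and $\kappa=L/\sigma$. A loss that satisfies Assumption 1 is *spherically $(\sigma,s)$-nice* if there are points $\theta^\star_a\in\mathbb S$, $a\in[0,2s]$, with $\theta^\star_0=\theta^\star$, such that

(i) $\|\theta^\star_a-\theta^\star_{a'}\|\le|a-a'|$,

and, whenever $a>0$, $\theta\in\mathbb S$, and $\|\theta-\theta^\star_a\|\le3a$,

(ii) $\langle P_\theta\nabla\hat f_a(\theta),\theta-\theta^\star_a\rangle\ge\sigma\|\theta-\theta^\star_a\|^2$,

(iii) $\pi(\theta,a)\ge\sigma a^2/2$.

An initial point is *admissible* if its direction is within $2s$ of $\theta^\star_s$.

**Remark 1.** Condition (i) is the centering condition of Sato and Iiduka. Condition (ii) is the one-point convexity of Kleinberg et al. Condition (iii) is the amount by which noise raises a $\sigma$-strongly convex function. Only Theorem 5 uses it.

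**Lemma 1.** Let each $f_i$ be scale invariant and continuously differentiable away from $0$. For $\delta<\|x\|$, put $\theta=x/\|x\|$, $a=\delta/\|x\|$, $\alpha=\eta/\|x\|^2$, $g=\nabla f_i(\theta+au)$, and $p=a\langle u,g\rangle$. Then
$$x-\eta\nabla f_i(x+\delta u)=\|x\|(\theta-\alpha g),\qquad \|\theta-\alpha g\|^2=1+2\alpha p+\alpha^2\|g\|^2 .$$
For a uniform index $i$, we have $\mathbb E p=\pi(\theta,a)$.

*Proof.* Scale invariance gives $\nabla f_i(\lambda y)=\nabla f_i(y)/\lambda$ and $\langle y,\nabla f_i(y)\rangle=0$. The first identity gives the update, and the second gives $\langle\theta,g\rangle=-p$. The last claim follows by differentiating under the expectation. ∎

Without injected noise, $p=0$ and the norm grows only at second order in the step. Injected noise makes it change at first order.

## Explicit Graduated Optimization

Algorithm 1 uses one perturbation per step, as in the ResNet experiment of Sato and Iiduka. The values $\eta_t,\delta_t\ge0$ may depend on the entire past.

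> **Algorithm 1: Explicit Graduated Optimization**
>
> For $t=0,1,\dots$:
> 1. Choose a learning rate $\eta_t$ and a noise level $\delta_t$.
> 2. Draw $u_t$ and a uniform index $i_t$ independently.
> 3. Set $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t+\delta_tu_t)$.

We write $\theta_t,a_t,\alpha_t,g_t,p_t$ for the quantities of Lemma 1 at step $t$. The first two theorems allow further parameters $z\in\mathbb R^m$ and make no convexity assumption. Their proofs are in Appendix A.

**Theorem 1 (No strict local minimizers).** Let $f(x,z)$ be measurable, scale invariant in $x$, and bounded in absolute value by a polynomial in $\|z\|$. For $\delta>0$ and independent standard Gaussian vectors $\xi,\xi'$, let $F(x,z)=\mathbb E f(x+\delta\xi,z+\delta\xi')$.

(i) If $(x^\circ,z^\circ)$ is a local minimizer of $F$, then $F(\cdot,z^\circ)$ is constant. In particular, $F$ has no strict local minimizer.

(ii) If $m=0$ and $F$ is not constant, then the gradient flow of $F$ is unbounded for almost every initial point.

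**Remark 2.** Euclidean $\sigma$-niceness requires a strict minimizer of the smoothed loss, so Theorem 1 excludes it under Gaussian smoothing. It also fails under Definition 1 when $m=0$ and $f$ is continuous on $\mathbb S$. In that case $\inf\hat f_\delta=\min f$. A minimizer $x$ must therefore have $f=\min f$ on the ball of radius $\delta$ around it, and then $\lambda x$ is a minimizer for every $\lambda\ge1$.

**Theorem 2 (Logarithmic budget).** Let each $f_i(x,z)$ be scale invariant and continuously differentiable in $x\neq0$, with $\|\nabla_xf_i\|\le G/\|x\|$. Run Algorithm 1 on $x$, using at step $t$ any value of $z$ chosen independently of $(i_t,u_t)$. Suppose that $a_t\le1/2$, $\alpha_t\le1/(2G)$, and $\eta_t\le\eta$. If $\pi_t$ is the price at step $t$, then
$$\mathbb E\sum_{t<T}\alpha_t\pi_t\le\frac12\log\Big(1+\frac{4G\eta T}{\|x_0\|^2}\Big).$$

The sum $\sum_t\alpha_t$ is the effective time available for moving the direction $\theta_t$. With a constant learning rate and no injected noise, it is at least of order $\sqrt T$ (Arora, Li, and Lyu 2019). If the price stays above a positive constant, it is only of order $\log T$.

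Steep directions set the price, whereas flat directions set the time that is needed. The next theorem shows that this conflict can defeat the method. Its proof is in Appendix B.

**Theorem 3 (Lower bounds).** There are absolute constants $c,s_0,C_0>0$ with the following property. Let $s\le s_0$, $d\ge C_0$, and $\kappa=L/\sigma\ge C_0$. Then there are a smooth spherically $(\sigma,s)$-nice loss on $\mathbb R^d\setminus\{0\}$ and an admissible $x_0$ such that full-batch Algorithm 1 satisfies
$$\Pr\big(\|\theta_t-\theta^\star\|\ge s/2\ \text{ for all }t\le T\big)\ge0.9$$
in each of the following cases.

(i) The noise schedule is arbitrary, $\eta_t\le\|x_0\|^2/L$, and $T+1\le e^{c\min\{\kappa s^2,d\}}$.

(ii) The noise $\delta_t$ is nonincreasing, $\eta_t\le\|x_t\|^2/L$, $\kappa s^2\ge C_0$, and $T\le e^{d/2}$.

Case (ii) includes polynomial and geometric decay from any initial noise level. It also lets the learning rate grow with the norm, so the failure is not merely a decay of the effective learning rate.

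Algorithm 2 schedules the relative noise. Scaling perturbations by weight norms is already used as a heuristic (Bisla, Wang, and Choromanska 2022).

> **Algorithm 2: Graduated Optimization with Relative Noise**
>
> Set $a_0=s$. For $t=0,1,\dots$, until $a_t\le\epsilon/4$:
> 1. Take a step of Algorithm 1 with $\eta_t=\eta$ and $\delta_t=a_t\|x_t\|$.
> 2. Set $a_{t+1}=(1-\sigma\alpha_t/8)a_t$.
> 3. Optionally, rescale $x_{t+1}$ to have norm $\|x_0\|$.

**Theorem 4 (Convergence analysis of Algorithm 2).** Let $f$ be spherically $(\sigma,s)$-nice and let $x_0$ be admissible. For $\epsilon\in(0,s)$ and $\rho\in(0,1)$, put $\ell=\log(8s/\epsilon)$ and $\bar\alpha=c\sigma L^{-2}\sqrt{\rho/\ell}$. With probability at least $1-\rho$, Algorithm 2 stops with $\|\theta_t-\theta^\star\|\le\epsilon$ after at most

(i) $C\kappa^2\ell^{3/2}\rho^{-1/2}$ steps, with rescaling and $\eta=\bar\alpha\|x_0\|^2$;

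(ii) $Ce^{256\kappa s^2}\kappa^2\ell^{3/2}\rho^{-1/2}$ steps, without rescaling and with $\eta=\bar\alpha\|x_0\|^2e^{-128\kappa s^2}$.

The proof is in Appendix C. The method in (ii) is covered by Theorem 3(i). Hence the exponent $\kappa s^2$ is tight up to a constant factor when $d\ge\kappa s^2$.

## Implicit Graduated Optimization

**A schedule produced by the norm.** Below the threshold, the growth of the norm is slow enough to serve as the noise schedule. The proof of the following theorem is also in Appendix C.

**Theorem 5 (Constant hyperparameters).** Let $f$ be spherically $(\sigma,s)$-nice with $\kappa s^2\le1/150$, let $x_0$ be admissible, and let $\rho\in(0,1)$. Run Algorithm 1 with constant noise $\delta=s\|x_0\|$ and a constant learning rate $0<\eta\le c\sqrt\rho\,s\sigma\|x_0\|^2/L^2$. With probability at least $1-\rho$,
$$\|\theta_t-\theta^\star\|\le4a_t\ \text{ for all }t,\qquad a_t=\Theta(t^{-1/4})\ \text{ as }t\to\infty .$$

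**Minibatch noise.** Minibatch noise has no price, because $p_t=0$ when $\delta_t=0$. It can therefore succeed where injected noise fails. The next theorem is proved in Appendix D.

**Theorem 6.** The constants of Theorem 3 can be chosen so that the following holds. Its loss is the average of two functions $f_+$ and $f_-$ that satisfy Assumption 1. Run SGD on this pair from the same $x_0$, with $\delta_t=0$ and $\eta=\|x_0\|^2/L$. With probability at least $0.9$,
$$\|\theta_t-\theta^\star\|\le100s\,(1-2^{-12})^{2t}\quad\text{for all }t.$$

Now fix $s$ and take $\sigma=1$ and $L=d$. Near the minimizer, the steep part of the loss is then $\frac14\sum_{j\ge3}(x_j/\mathrm{rms}(x))^2$, where $\mathrm{rms}(x)=\|x\|/\sqrt d$. Each added parameter contributes the same quadratic penalty in its normalized value. Theorems 3–6 give the following.

**Corollary 1.** Fix $s\le s_0$ with $150s^2C_0\le1$. For this family and every $d\ge C_0$, each statement holds with probability at least $0.9$.

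(a) If $d\le1/(150s^2)$, full-batch Algorithm 1 converges to the global minimizer with suitable constant hyperparameters.

(b) With $\eta_t\le\|x_0\|^2/L$ and any noise schedule, full-batch Algorithm 1 stays at distance at least $s/2$ from the minimizer for $\lfloor e^{cs^2d}\rfloor-1$ steps.

(c) Minibatch SGD reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps, uniformly in $d$.

## Conclusion

Scale invariance lets the optimizer change the amount of noise it experiences. For spherically nice losses, the outcome is governed by $\kappa s^2$.

- Below an absolute threshold, the norm supplies a successful schedule by itself.
- Above a larger absolute threshold, every decaying schedule can fail for a time exponential in the number of parameters.
- Scheduling the relative noise and rescaling the weights restores a polynomial bound.

These results have limits. They assume exact scale invariance and no momentum. They also assume no weight decay, which counteracts norm growth (Li and Arora 2020) and may act like rescaling. Theorems 3–6 concern a single scale-invariant block, and the hard loss is one-point convex near its minimizer after smoothing, with no claim of geodesic convexity. Corollary 1 shows on a constructed family that the number of parameters can cause the failure that Sato and Iiduka suspected. It does not show that this mechanism was the dominant one in their experiment.

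## A. Proofs of Theorems 1 and 2

### Proof of Theorem 1

Fix $z$ and let $q(x)=\mathbb Ef(x,z+\delta\xi')$. This function is bounded and scale invariant. Put $U(x,r)=\mathbb Eq(x+r\xi)$ for $r>0$, so that $F(x,z)=U(x,\delta)$.

Since $U(\lambda x,\lambda r)=U(x,r)$, we have $\langle x,\nabla_xU\rangle+r\partial_rU=0$. The heat equation gives $\partial_rU=r\Delta_xU$. Together they give the classical equation for self-similar heat flow,
$$\delta^2\Delta_xF+\langle x,\nabla_xF\rangle=0.\tag{1}$$

(i) The operator in (1) is uniformly elliptic, with locally bounded coefficients and no zeroth-order term. By the strong maximum principle (Gilbarg and Trudinger 2001, Theorem 3.5), a solution that attains its minimum over a ball at an interior point is constant on that ball. The Gaussian convolution of a bounded function is real analytic. Hence $F(\cdot,z^\circ)$ is constant everywhere.

(ii) The field $\nabla F$ is bounded and Lipschitz, so its flow exists for all time. Let $\Phi$ be the time-one map of the gradient flow. Equation (1) says that $\operatorname{div}(e^{\|x\|^2/(2\delta^2)}\nabla F)=0$. Thus $\Phi$ preserves the measure $d\mu=e^{\|x\|^2/(2\delta^2)}dx$.

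Let $K$ be the set of points whose forward trajectory stays in a given closed ball. Then $\Phi(K)\subseteq K$ and $\mu(\Phi(K))=\mu(K)<\infty$. It follows that $\int_KF\circ\Phi\,d\mu=\int_KF\,d\mu$. Since $F\circ\Phi<F$ at every noncritical point, almost every point of $K$ is critical. The critical set of a nonconstant analytic function is null, so $K$ is null. A countable union over balls completes the proof. ∎

### Proof of Theorem 2

Since $a_t\le1/2$, we have $\|g_t\|\le2G$ and $|p_t|\le\|g_t\|/2\le G$. Thus $y=2\alpha_tp_t$ lies in $[-1,1]$. Lemma 1 gives
$$\|x_{t+1}\|^2/\|x_t\|^2\ge1+y+y^2\ge e^{y}$$
and
$$\|x_{t+1}\|^2-\|x_t\|^2=\eta_t(2p_t+\alpha_t\|g_t\|^2)\le4G\eta .$$
Therefore $2\sum_{t<T}\alpha_tp_t\le\log(1+4G\eta T/\|x_0\|^2)$ on every trajectory. Take expectations and use Lemma 1. ∎

## B. Proof of Theorem 3

Throughout, $s$ is below a small absolute constant, and $d$ and $\kappa$ are above a large one. Write $x=(w,v)\in\mathbb R^2\times\mathbb R^{d-2}$ and $u=(u_w,u_v)$.

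The volume of the unit ball of $\mathbb R^d$ is $2/d$ times the product of the volumes of the unit balls of $\mathbb R^2$ and $\mathbb R^{d-2}$. Hence, for every ball $B\subset\mathbb R^{d-2}$ of radius at most $1/10$,
$$\Pr(u_v\in B)\le\tfrac d2\,10^{2-d}\le e^{-d}.\tag{2}$$

### The loss

Fix a smooth nonincreasing function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\nu=10^{-3}$. With $\theta=x/\|x\|$, let $D=\|\theta-e_1\|$ and $V=\|v\|/\|x\|$. Define
$$\chi=\omega\Big(\frac D{10s}\Big)\Big[1-\Big(1-\omega\Big(\frac{4D}s\Big)\Big)\omega\Big(\frac V{\nu s}\Big)\Big],\qquad h=\chi\theta_2^2+(1-\chi)s^2,$$
$$\Psi(q)=\int_0^q\omega\Big(\frac{q'}{400s^2}\Big)dq',\qquad f=\frac L4\Psi(V^2)+\sigma h .$$
The circle $v=0$ is the floor of a steep valley, and the loss is flat along this floor except near $e_1$. The following facts are immediate from the definitions.

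- **(H1)** For $1/2\le\|x\|\le2$, we have $\|\nabla h\|\le Cs$ and $\|\nabla^2h\|\le C$.
- **(H2)** We have $\nabla h=0$ if $D\ge20s$, or if $D\ge s/2$ and $V\le\nu s$.
- **(H3)** We have $\Psi'(V^2)=1$ if $V\le20s$, and $\nabla f=0$ if $V\ge29s$.
- **(H4)** On $\{D\le10s\}$, we have $f=Q+\sigma\psi$ with $Q=\frac L4V^2+\sigma\theta_2^2$. There $\psi$ vanishes outside the trench $\{D\ge s/4,\ V\le2\nu s\}$.

The loss is nonnegative and vanishes on $\mathbb S$ only at $\theta^\star=e_1$. Since $h=\theta_2^2$ for $D\le s/4$, (H1) gives $\|\nabla h\|\le CD$ on $\mathbb S$. Hence
$$\|\nabla f(\theta)\|\le(L/2+C\sigma)D\le\tfrac34LD,\tag{3}$$
and Assumption 1 holds. We take $\theta^\star_a=e_1$ for all $a$ and $x_0=(\cos s,\sin s,0,\dots,0)$. This point is admissible.

### The loss is nice

Condition (i) is trivial. Let $0<a\le2s$ and $\|y-e_1\|\le3a$. The point $y+au$ has $D<5a\le10s$, so (H4) applies.

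*The term $\psi$.* If $a<s/20$, the point $y+au$ never meets the trench. Otherwise it meets the trench only if $u_v$ lies in a ball of radius $3\nu s/a\le1/10$. By (2) and (H1), in both cases,
$$\|\nabla\hat\psi_a(y)\|\le Cae^{-d},\qquad\|\nabla^2\hat\psi_a(y)\|\le Ce^{-d},\qquad|a\,\partial_a\hat\psi_a(y)|\le Ca^2e^{-d}.$$
Symmetry gives $P_{e_1}\nabla\hat\psi_a(e_1)=0$. Thus $\|P_\theta\nabla\hat\psi_a(\theta)\|\le Ce^{-d}D$ for $\theta\in\mathbb S$ with $D\le3a$.

*The term $Q$.* Let $\tilde\theta$ be the direction of $\theta+au$. Rotational symmetry gives $\mathbb E\tilde\theta\tilde\theta^\top=(1-\lambda)\theta\theta^\top+\lambda I/d$, where
$$\lambda=\frac d{d-1}\,\mathbb E\frac{a^2\|P_\theta u\|^2}{\|\theta+au\|^2}\le Ca^2.$$
Therefore $\hat Q_a(\theta)=(1-\lambda)Q(\theta)+\lambda\bar Q$, where $\bar Q\ge L/5$ is the mean of $Q$ over $\mathbb S$. Since $Q\ge\sigma(1-\theta_1^2)$,
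$$\langle P_\theta\nabla\hat Q_a(\theta),\theta-e_1\rangle=2(1-\lambda)\theta_1Q(\theta)\ge(1-\lambda)\theta_1(1+\theta_1)\sigma D^2\ge\tfrac32\sigma D^2.$$
Using $\mathbb E\|P_\theta u\|^2=(d-1)/(d+2)$, we also have
$$a\,\partial_a\lambda=\frac d{d-1}\,\mathbb E\frac{2a^2\|P_\theta u\|^2(1+a\langle u,\theta\rangle)}{\|\theta+au\|^4}\ge a^2 .$$
Hence $a\,\partial_a\hat Q_a(\theta)\ge a^2(L/5-9Ls^2)\ge\sigma a^2$. Adding the contribution of $\sigma\psi$ proves conditions (ii) and (iii).

### The trajectory

Let $r_t=\|w_t\|$, let $\varphi_t$ be the polar angle of $w_t$, and put $A_t=\delta_t/r_t$. Thus $r_0=1$ and $\varphi_0=s$. Write $\tilde x=(\tilde w,\tilde v)$ for the perturbed point at step $t$, and let $\tilde V=\|\tilde v\|/\|\tilde x\|$. We may assume $T\ge1$. In both cases of the theorem, $\kappa s^2$ is then at least a large constant.

**Exceptional steps.** While $|\varphi_t-s|\le s/8$, call step $t$ *exceptional* if one of the following occurs:

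- $A_t>400s$ and $\nabla f(\tilde x)\ne0$;
- $A_t\le400s$, $\tilde V\le\nu s$, and $\nabla h(\tilde x)\ne0$.

In the first case, (H3) gives $\|\tilde v\|\le30s(r_t+\delta_t)$. So $u_v$ lies in a ball of radius $30s(1+1/A_t)\le1/10$ that is determined by the past.

In the second case, (H2) gives $D(\tilde x)<s/2$. The angle between $w_t$ and $\tilde w$ is then at least $s/3$, which forces $A_t\ge s/4$. Also $\|\tilde v\|\le2\nu sr_t$. So $u_v$ lies in a ball of radius $8\nu$ that is determined by the past.

By (2), each step is exceptional with conditional probability at most $e^{-d}$. Let $\tau$ be the first time $t$ at which $t=T$, or $|\varphi_t-s|>s/8$, or step $t-1$ was exceptional.

**One step.** A nonexceptional step with $A_t>400s$ leaves $x_t$ unchanged. If $A_t\le400s$, then
$$w_{t+1}=w_t+b_t\tilde w-\eta_t\sigma\nabla_wh(\tilde x),\qquad b_t=\frac{\eta_tL\,\Psi'(\tilde V^2)\,\|\tilde v\|^2}{2\|\tilde x\|^4}\ge0.$$
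We set $b_t=0$ when $A_t>400s$. If $b_t\neq0$, then $\|x_t\|\le2r_t$ by (H3). Consequently,
$$b_t\le Cs^2\eta_tL/r_t^2\le Cs^2\le1 .\tag{4}$$
In case (i), the second inequality uses $r_t\ge1$, which follows by induction from (6) below.

Suppose that the step is not exceptional and $\nabla h(\tilde x)\ne0$. Then $\nu s<\tilde V\le20s$, so $b_t\ge\eta_tL\nu^2s^2/(2\|\tilde x\|^2)$. We also have $\|\nabla h(\tilde x)\|\le Cs/\|\tilde x\|$ and $\|\tilde x\|\le2r_t$. Hence every nonexceptional step satisfies
$$\eta_t\sigma\|\nabla h(\tilde x)\|\le\zeta b_tr_t,\qquad\zeta=\frac C{\kappa s}\le\frac14 .\tag{5}$$
It follows that $\|w_{t+1}-(1+b_t)w_t\|\le b_tr_t/2$, and so
$$e^{b_t/3}\le1+b_t/2\le r_{t+1}/r_t\le1+2b_t,\qquad r_t^{-2}-r_{t+1}^{-2}\ge b_tr_t^{-2}/2.\tag{6}$$

Let $\xi_t$ be the signed angle from $w_t$ to $w_t+b_t\tilde w$. Then $|\xi_t|\le CA_tb_t$. On nonexceptional steps, (5) gives
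$$|\varphi_{t+1}-\varphi_t-\xi_t|\le C\zeta b_t\,\mathbf 1\{\nabla h(\tilde x)\ne0\}.\tag{7}$$

**The random part is small.** Reflecting $u_w$ across the line through $w_t$ preserves $b_t$ and reverses $\xi_t$. Hence $\mathbb E_t\xi_t=0$.

We next sum over the nonexceptional steps before $\tau$. In case (i), (4) and (6) give
$$\sum A_t^2b_t^2\le Cs^4\sum b_tr_t^{-2}\le Cs^4.$$
In case (ii), $A_t$ is nonincreasing, and (6) gives $A_t^2b_t\le2(A_t^2-A_{t+1}^2)$. Only steps with $A_t\le400s$ contribute, so the same bound follows from (4).

At most one step before $\tau$ is exceptional, and it adds at most $Cs^6$. Doob's inequality therefore yields
$$\Pr\Big(\max_{k\le\tau}\Big|\sum_{t<k}\xi_t\Big|\ge s/16\Big)\le Cs^2 .\tag{8}$$

**The drift is small.** Let $\Sigma$ be the sum of $b_t$ over the nonexceptional steps before $\tau$ with $\nabla h(\tilde x)\neq0$. We show that $C\zeta\Sigma\le s/16$.

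*Case (i).* By (4) and (6), $r_{t+1}^2-r_t^2\le8b_tr_t^2\le1$. Thus $r_t^2\le1+t$, and (6) gives $\Sigma\le\frac32\log(1+T)\le\frac32c\kappa s^2$. This suffices when $c$ is small.

*Case (ii).* It suffices to prove $\Sigma\le C$, because $\kappa s^2\ge C_0$. Each step multiplies $A_t$ by at most $e^{-b_t/3}$. Hence the steps with $\nu s/4<A_t\le400s$ contribute at most $3\log(1600/\nu)+1$.

Once $A_t\le\nu s/4$, this inequality persists, and
$$v_{t+1}=(1-\gamma_t)v_t-\gamma_t\delta_tu_v-\eta_t\sigma\nabla_vh(\tilde x),\qquad\gamma_t=\frac{\eta_tL\,\Psi'(\tilde V^2)\|\tilde w\|^2}{2\|\tilde x\|^4}\in[0,1].$$
Here $b_t\le900s^2\gamma_t$. By (5), the last term in the update has norm at most $\gamma_t\nu sr_t/4$. Therefore $Z_t=(\|v_t\|/r_t-\nu s/2)_+$ satisfies $Z_{t+1}\le(1-\gamma_t)Z_t$.

At a step with $\nabla h(\tilde x)\ne0$, the bounds $\nu s<\tilde V\le20s$ give $\nu s/5\le Z_t\le22s$. The sum of $\gamma_t$ over such steps is thus at most $\log(110/\nu)+1$. Since $b_t\le\gamma_t$, we obtain $\Sigma\le C$.

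**Conclusion.** With probability at least $1-Te^{-d}-Cs^2\ge0.9$, no step before $\tau$ is exceptional and the event in (8) does not occur. Then (7) gives $|\varphi_t-s|\le s/8$ for all $t\le\tau$, so $\tau=T$. Finally, $\|\theta_t-e_1\|\ge\sin\varphi_t\ge s/2$. ∎

## C. Convergence Analysis

### Lemma for the analyses

Let $E_t=\|\theta_t-\theta^\star_{a_t}\|/a_t$. By condition (i), $E_t\le3$ implies $\|\theta_t-\theta^\star\|\le4a_t$.

**Lemma 2.** Suppose that $E_t\le3$, $a_t\le3s/2$, and $\alpha_t\le c\sigma/L^2$.

(a) We have $\big|\|\theta_t-\alpha_tg_t\|^2-1\big|\le15\alpha_tLa_t^2$.

(b) If also $|a_{t+1}-a_t|\le\sigma\alpha_ta_t/8$ almost surely, then
$$\mathbb E_t(E_{t+1}-2)_+^3\le(E_t-2)_+^3+C\alpha_t^3L^4/\sigma .$$

*Proof.* We drop the index $t$ and use a prime for $t+1$.

(a) The point $\theta+au$ is within $5a$ of $\theta^\star$, and its norm is within $a\le1/10$ of $1$. Its direction is thus within $6a$ of $\theta^\star$. Assumption 1 gives $\|g\|\le7La$ and $|p|\le7La^2$. Apply Lemma 1 with $\alpha L\le1/49$.

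(b) We have $\theta'-\theta=-\alpha P_\theta g+O(\alpha^2L^2a^2)$. Together with condition (i), this gives $|E'-E|\le C\alpha L$.

Suppose that $E\ge2$. Apply the inequality
$$\|y+\Delta\|\le\|y\|+\frac{\langle y,\Delta\rangle}{\|y\|}+\frac{\|\Delta\|^2}{2\|y\|}$$
with $y=\theta-\theta^\star_a$ and $\Delta=\theta'-\theta$. Since $\mathbb E_tg=\nabla\hat f_a(\theta)$, condition (ii) gives
$$\mathbb E_t\|\theta'-\theta^\star_a\|\le a(E-\alpha\sigma E+C\alpha^2L^2).$$
Using condition (i) again,
$$\mathbb E_tE'\le\frac{E-\alpha\sigma E+C\alpha^2L^2+\alpha\sigma/8}{1-\alpha\sigma/8}\le E-\alpha\sigma .$$

Now put $z=(E-2)_+$. Whether or not $z=0$, Taylor's formula bounds the expected increase of $(E-2)_+^3$ by
$$-3z^2\alpha\sigma+Cz\alpha^2L^2+C\alpha^3L^3\le C\alpha^3L^4/\sigma .\qquad∎$$

Suppose that $E_0\le2$ and that all hypotheses of Lemma 2 hold before a stopping time $\tau$. Optional stopping gives
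$$\Pr(\tau<\infty,\ E_\tau>3)\le\frac{CL^4}\sigma\,\mathbb E\sum_{t<\tau}\alpha_t^3 .\tag{9}$$

### Proof of Theorem 4

Let $\tau$ be the first time at which $E_t>3$ or $a_t\le\epsilon/4$. With rescaling, $\alpha_t=\bar\alpha$ at every step.

Without rescaling, suppose inductively that $\alpha_k\le\bar\alpha$ for $k<t\le\tau$. Lemma 2(a) gives
$$\Big|\log\frac{\|x_t\|^2}{\|x_0\|^2}\Big|\le16L\sum_{k<t}\alpha_ka_k^2=128\kappa\sum_{k<t}a_k(a_k-a_{k+1})\le128\kappa s^2 .$$
Hence $\bar\alpha e^{-256\kappa s^2}\le\alpha_t\le\bar\alpha$, which closes the induction.

In both cases, for $t\le\tau$,
$$\epsilon/8\le a_t\le s\exp\Big(-\frac\sigma8\sum_{k<t}\alpha_k\Big).$$
Thus $\sum_{t<\tau}\alpha_t\le8\ell/\sigma$, which gives the stated bounds on $\tau$. By (9), the probability that $E_\tau>3$ is at most $CL^4\bar\alpha^2\ell/\sigma^2\le\rho$. Otherwise, $\|\theta_\tau-\theta^\star\|\le4a_\tau\le\epsilon$. ∎

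### Proof of Theorem 5

Let $R_t=\|x_t\|^4$, and let $\tau$ be the first time at which $E_t>3$ or $R_t<R_0/4$. Before $\tau$, we have $a_t^2\le2s^2$ and $\alpha_t\le2\alpha_0$. Lemma 2(a) gives
$$|a_{t+1}/a_t-1|\le9\alpha_tLa_t^2\le18\kappa s^2\sigma\alpha_t\le\sigma\alpha_t/8 .$$
Hence (9) applies.

Note that $R_t\alpha_ta_t^2=\eta\delta^2$. Lemma 1, condition (iii), and Lemma 2(a) give, for $t<\tau$,
$$\mathbb E_t[R_{t+1}-R_t]\ge\mu:=2\sigma\eta\delta^2,\qquad|R_{t+1}-R_t|\le B:=31L\eta\delta^2 .\tag{10}$$

Put $\lambda=\mu/B^2$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ shows that $e^{-\lambda R_{t\wedge\tau}}$ is a supermartingale. Also $\lambda R_0=2\sigma/(961L^2\alpha_0s^2)$. The bound on $\eta$ therefore gives $\lambda R_0\ge16$ and
$$\Pr(\tau<\infty,\ R_\tau<R_0/4)\le e^{-3\lambda R_0/4}\le\rho/2 .$$

Next, Taylor's formula gives, for $t<\tau$,
$$\mathbb E_tR_{t+1}^{-1/2}-R_t^{-1/2}\le-\frac\mu2R_t^{-3/2}+B^2R_t^{-5/2}\le-\frac\mu4R_t^{-3/2}.$$
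Since $\alpha_t^3=\eta^3R_t^{-3/2}$, summation yields $\mathbb E\sum_{t<\tau}\alpha_t^3\le2\alpha_0^2/(\sigma s^2)$. The right side of (9) is then at most $\rho/2$.

Thus $\tau=\infty$ with probability at least $1-\rho$, and on this event $\|\theta_t-\theta^\star\|\le4a_t$ for all $t$. The martingale part of $R_{t\wedge\tau}$ has bounded increments, so it is $o(t)$ almost surely. By (10), on $\{\tau=\infty\}$,
$$\mu\le\liminf_{t\to\infty}R_t/t\le\limsup_{t\to\infty}R_t/t\le B.$$
Hence $a_t=\delta R_t^{-1/4}=\Theta(t^{-1/4})$. ∎

## D. Proof of Theorem 6

Let $f_\pm=f\pm\frac L{16}\theta_2^2$. By (3), both functions satisfy Assumption 1. They are even in $v$, so $v_t=0$ for all $t$.

On the circle $v=0$, the derivative of $f_\pm$ with respect to the angle is
$$F'_\pm(\varphi)=\sigma h'(\varphi)\pm\frac L{16}\sin2\varphi,\qquad |h'(\varphi)|\le C|\varphi|.$$
One step gives
$$\varphi_{t+1}=\varphi_t-\arctan(\alpha_tF_\pm'(\varphi_t)),\qquad\|x_{t+1}\|^2=\|x_t\|^2\big(1+\alpha_t^2F_\pm'(\varphi_t)^2\big).$$

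Let $\tau$ be the first time at which $|\varphi_t|>100s$ or $\|x_t\|^2>2$. Before $\tau$, the number $q_t=\alpha_tL/8$ lies in $[1/16,1/8]$, and
$$\varphi_{t+1}=\varphi_t\big(1\mp q_t+O(\kappa^{-1}+s^2)\big).$$
We have $\frac12(\sqrt{1+q}+\sqrt{1-q})\le1-q^2/8$. So, for small $s$ and large $\kappa$,
$$\mathbb E_t|\varphi_{t+1}|^{1/2}\le(1-2^{-12})|\varphi_t|^{1/2}.$$

By the maximal inequality for nonnegative supermartingales, with probability at least $0.9$,
$$|\varphi_t|\le100s(1-2^{-12})^{2t}\quad\text{for all }t\le\tau .$$
On this event, $\|x_t\|^2\le\exp(\sum_{k<t}\varphi_k^2)\le e^{Cs^2}\le2$ for all $t\le\tau$. Hence $\tau=\infty$. Since $\|\theta_t-\theta^\star\|\le|\varphi_t|$, the theorem follows. ∎
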